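# On the Lifetime of the Small-Loss Criterion in the Feature Learning Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The small-loss criterion treats training samples with small loss as correctly labeled. Its known guarantees concern networks that have not yet memorized the wrong labels. We determine when it remains valid afterwards, for a two-layer ReLU convolutional network trained by gradient descent on signal-noise data.

At moderate initialization, we find the leading term of every sample's loss after interpolation. The losses then identify all flipped labels if $m\cdot\mathrm{Cap}$ exceeds $\log_2 n$ by a constant factor, and they fail to if it falls short by a constant factor. Here $m$ is the width, $n$ is the sample size, and $\mathrm{Cap}$ is the capacity of an explicit binary symmetric channel. Early in training the width threshold is lower, so there is a range of widths at which the criterion first works and later expires. Among monotone ways of pooling $K$ independent runs, the harmonic mean of the losses is optimal and multiplies the effective width by $K$.

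In a window of smaller initializations, the criterion fails after memorization whenever the flipping rate is at least $1/3$, even for wide networks and strong signals. With rare flips and a strong enough signal, it survives however small the initialization is.

## 1. Introduction

Many methods for learning with noisy labels discard the samples with the largest loss (Han et al., 2018). They are motivated by the observation that networks fit clean samples first (Arpit et al., 2017). Han et al. (2025) analyzed this behavior for a two-layer convolutional neural network (CNN). In their Stage I the network learns the signal, and in their Stage II it memorizes noisy samples. They showed that at one iteration, the end of Stage I, the loss threshold $\log 2$ separates clean samples from noisy ones.

That iteration is unknown in practice, and one often has only a fully trained model. It is not clear what its losses reveal. They all tend to zero, and on nearly orthogonal data all normalized margins become equal (Kou et al., 2023b). Yet in experiments the loss remains a useful, though degraded, detector after memorization (Li et al., 2026). This leads to our question:

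> *Does the small-loss criterion expire when the noisy labels are memorized, and what decides whether it does?*

| Regime | Behavior of the criterion | Result |
|---|---|---|
| Moderate initialization, after memorization | explicit losses; sharp width threshold | Theorems 4.2, 4.3 |
| Moderate initialization, earlier times | lower initial threshold; no expiry in wide networks | Theorem 4.4 |
| A window of smaller initializations | sharp noise threshold; fails for flipping rates $\ge1/3$ | Theorem 4.6 |
| Arbitrarily small initialization | survives if flips are rare and the signal is strong | Theorem 4.7 |

*Table 1: Overview of the results.*

**Our main contributions.** We work in the model of Han et al. (2025). Let $\kappa=n\cdot\mathrm{SNR}^2$, let $\tau$ be the flipping rate, and let $s$ be normalized training time. At moderate initialization we prove that, after memorization,

$$
\text{loss of sample } i\;\approx\;\frac{1\mp\beta}{b_i\,s},\qquad \beta=\frac{\kappa(1-2\tau)}{1+\kappa}.
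$$

The sign is negative for clean samples and positive for noisy ones. The number $b_i/2$ is the fraction of the neurons of the observed class that are active on the sample's noise patch. Memorization therefore leaves a constant-factor trace of each flip, and this trace competes with the randomness of $b_i$. We analyze two sources of that randomness.

- *Finite width.* The losses separate when $m\,[1-H_2(\frac{1-\beta}{2})]>\log_2 n$, where $H_2$ is the binary entropy. This condition is sharp, and below it we find the exponent of the number of errors.
- *Neuron recruitment.* At smaller initialization, some noisy samples activate almost all neurons of their observed class after one step. The sharp condition becomes $\beta>1/3$.

## 2. Related Work

**Feature Learning Theory.** We use the signal-noise decomposition of Cao et al. (2022), and the observation of Kou et al. (2023a) that neurons active on a noise patch of their own class stay active. Constant upper bounds on ratios of sample losses appear in Chatterji and Long (2021) and Frei et al. (2022). Kou et al. (2023b) use exponential margin recursions to determine each loss up to a constant factor. Meng et al. (2024) compare loss derivatives through auxiliary sequences driven by the initial activation counts, in a regime where noise dominates the training margins. Bounds up to unspecified constants cannot order clean and noisy samples, because their losses differ by only a constant factor.

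For linear models, late losses are related to the dual variables of the max-margin problem (Soudry et al., 2018). These variables are explicit when all samples are support vectors (Wang and Thrampoulidis, 2022). This is the linear counterpart of our factor $1\mp\beta$. The factor $1/b_i$, which produces our thresholds, is absent there.

**Label Noise Theories.** Li et al. (2020) and Liu et al. (2020) prove that learning precedes memorization. Gui et al. (2021) justify the small-loss criterion for models close to the minimizer of the noisy *population* risk, and recommend selecting class by class. Han et al. (2025) justify it at the end of Stage I. They point out that loss derivatives cannot be guaranteed to stay balanced when $n\cdot\mathrm{SNR}^2=\Theta(1)$.

*In comparison*, we compute the ratios of losses in that regime, for every constant $\kappa>0$ and all flipping rates in $(0,1/2)$. To our knowledge, these are the first sharp conditions for small-loss selection by a ReLU network that has interpolated its labels.

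## 3. Problem Setup

**Basic Notation.** Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change between lines and depend on the fixed parameters. Terms $o(1)$ are uniform over samples, neurons and iterations. Superscripts $t$ denote iterations, and $\Delta X=X^{t+1}-X^t$.

**Data and Label Flipping.** Sample $\mathbf x_i$ consists of the patches $y_i\boldsymbol\mu$ and $\boldsymbol\xi_i$. Here $y_i$ is uniform on $\{\pm1\}$ and $\boldsymbol\xi_i\sim\mathcal N(0,\mathbf I_d)$, all independently. Unit noise variance is a normalization. The observed label $\tilde y_i$ is obtained by independently flipping $y_i$ with probability $\tau_{y_i}$. Put $\chi_i=y_i\tilde y_i$, so that $\chi_i=1$ for clean samples and $\chi_i=-1$ for noisy ones. A *group* is the set of samples with a given pair $(y_i,\chi_i)$.

**Two-Layer ReLU CNN.** With $\sigma(z)=\max\{z,0\}$ and the convention $\sigma'(0)=1$, the network is

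$$
f(\mathbf W,\mathbf x_i)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\sigma(\langle\mathbf w_{j,r},y_i\boldsymbol\mu\rangle)+\sigma(\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle)\big].
$$

**Gradient Descent with Logistic Loss.** The filters start as independent $\mathcal N(0,\sigma_0^2\mathbf I_d)$ vectors. Write $q_i^t=\tilde y_if(\mathbf W^t,\mathbf x_i)$ and $\ell_i^t=\log(1+e^{-q_i^t})$. We run $T$ steps of gradient descent on $\frac1n\sum_i\ell_i$ with learning rate $\eta$. The normalized step and time are

$$
h=\frac{\eta d}{2nm},\qquad s=ht .
$$

**Gates.** Gate $(r,i)$ is *open* at iteration $t$ if $\langle\mathbf w^t_{\tilde y_i,r},\boldsymbol\xi_i\rangle\ge0$. Define

$$
b_i^t=\frac2m\,\#\{r:\ (r,i)\text{ is open at }t\}\in[0,2].
$$

**Evaluation.** The losses *separate* at $t$ if every clean sample has smaller loss than every noisy sample. A property holds *at late times* if there is a constant $S$ such that, w.h.p., it holds simultaneously for all $t$ with $S\le ht\le hT$.

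## 4. Main Results

**Notations.** Set

$$
\kappa=\frac{n\|\boldsymbol\mu\|^2}{d},\qquad \tau=\max_y\tau_y,\qquad \beta_y=\frac{\kappa(1-2\tau_y)}{1+\kappa},\qquad\beta=\min_y\beta_y .
$$

Let $J(x)=1-H_2(\frac{1-x}2)$, which increases from $0$ to $1$ on $[0,1]$. Let $\delta=n\sqrt{\log n/d}$ and $\alpha=\log(2+hT)$.

**Condition 4.1.**

1. The parameters $\kappa>0$ and $\tau_\pm\in(0,1/2)$ are fixed.
2. The width satisfies $m\le n^{O(1)}$ and $m/\log_2n\to\omega\in(1,\infty]$.
3. The step and horizon satisfy $h\to0$ and $hT\to\infty$.
4. The dimension satisfies $\delta\alpha\to0$.
5. The initialization satisfies $\sigma_0>0$ and $\sigma_0\sqrt{d\log n}\to0$.

Each result assumes Condition 4.1 and one of three regimes.

- **(R1)** $\sigma_0\sqrt d\gg\delta\alpha$.
- **(R2)** $\omega=\infty$ and $\sigma_0=\lambda\sqrt n/d$, where $hT\ll\lambda\ll h\sqrt{\log n}$.
- **(R3)** $\omega=\infty$ and $\kappa(1-8\tau)\ge5/2$.

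**Remarks on Condition 4.1.** Item 4 is the usual requirement $d=\widetilde\Omega(n^2)$. Item 5 makes the initial outputs vanish, as in Kou et al. (2023b).

Regime (R1) permits very long training. An example is $d=n^3$, $\sigma_0=d^{-1/2}/\log n$ and $hT=\exp(n^{1/3})$. An example of (R2) is $h=(\log n)^{-1/8}$, $hT=(\log n)^{1/8}$ and $\lambda=(\log n)^{1/4}$.

Both (R1) and (R2) use a larger initialization than the bound $\sigma_0\lesssim\sqrt n/d$ of Han et al. (2025). Regime (R3) includes their range.

### 4.1 Small-Loss Criterion with Moderate Initialization

**After Memorization.** We first determine every loss to leading order.

**Theorem 4.2.** *Assume (R1). For every $\varepsilon>0$, at late times,*

$$
\max_{i\in[n]}\big|\,s\,b_i^0\,\ell_i^t-(1-\chi_i\beta_{y_i})\big|\le\varepsilon .
$$

In particular, all observed labels are fitted at late times. The next theorem says when the flipped ones can still be found.

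**Theorem 4.3.** *Assume (R1).*

1. *If $\omega J(\beta)>1$, then at late times every clean loss is below $1/s$ and every noisy loss is above $1/s$.*
2. *If $\omega J(\beta)<1$, then for every $\varepsilon>0$, at late times, every loss threshold misidentifies at least $n^{1-\omega J(\beta)-\varepsilon}$ samples. The threshold $1/s$ misidentifies at most $n^{1-\omega J(\beta)+\varepsilon}$.*

**Insights from Theorem 4.3.** The number $J(\beta)$ is the capacity of the binary symmetric channel with crossover probability

$$
\tau_{\rm eff}=\frac{1-\beta}{2}=\frac{\kappa\tau+1/2}{\kappa+1}.
$$

As the signal grows, $\tau_{\rm eff}$ tends to the flipping rate itself. Capacity appears through the calculation used in random coding. The gate patterns behave like $n$ random words of length $m$, and a clean sample of the noisier class looks noisy when its word has fewer than about $\tau_{\rm eff}m$ ones. The optimal cutoff $1/s$ requires no knowledge of $\tau$ or $\kappa$.

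**Before and During Memorization.** Put $\beta_0=\min\{(1+\kappa)\beta,1\}$. Let $x(s)$ solve $x+e^x=1+s$, and define $\vartheta(s)=\log(1+e^{-x(s)})$.

**Theorem 4.4.** *Assume (R1).*

1. *Fix a sufficiently small $s>0$. At iteration $\lfloor s/h\rfloor$, w.h.p., the losses separate if $\omega J(\beta_0)>1$, and do not separate if $\omega J(\beta_0)<1$.*
2. *Let $\omega=\infty$ and fix any $\underline s>0$. W.h.p., at every iteration with $\underline s\le s\le hT$, all clean losses are below $\vartheta(s)$ and all noisy losses are above it.*

**Insights from Theorem 4.4.** When $J(\beta)<1/\omega<J(\beta_0)$, the criterion is exact at first, then fails, and does not recover within the horizon. For $\kappa=20$ and $\tau=0.4$, any $\omega>1$ suffices early in training, while the threshold after memorization is $\omega\approx38$.

In wide networks the criterion does not expire. The cutoff $\vartheta$ starts at the value $\log2$ used by Han et al. (2025) and decays like $1/s$.

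### 4.2 Theoretical Supports for Techniques: Ensembles and Class-wise Selection

Two common refinements are to pool several networks (Lee and Chung, 2020) and to rank only samples with the same observed label (Gui et al., 2021). Theorem 4.2 measures the gain from each.

**Proposition 4.5.** *Assume (R1).*

- ***Ensembles.*** *Train a fixed number $K$ of independently initialized networks on the same data. If $K\omega J(\beta)>1$, then at late times, thresholding the harmonic mean of the $K$ losses at $1/s$ identifies exactly the noisy samples. If $K\omega J(\beta)<1$, there are a clean and a noisy sample such that, at late times, the clean one has the larger loss in every network.*
- ***Class-wise selection.*** *Let $\beta'=(\beta_++\beta_-)/(2+|\beta_+-\beta_-|)$. At late times, the losses separate within both observed classes if $\omega J(\beta')>1$. They fail to separate within at least one if $\omega J(\beta')<1$.*

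Below the ensemble threshold, no score that is nondecreasing in the late losses can separate, even if it uses many checkpoints. The harmonic mean is therefore optimal among such scores. Also, $\beta'>\beta$ exactly when $\tau_+\ne\tau_-$, so class-wise selection lowers the threshold exactly when the noise is asymmetric.

### 4.3 Small-Loss Criterion with Small Initialization

Under (R1), width removes all errors. At smaller initialization this is no longer true.

**Theorem 4.6.** *Assume (R2).*

1. *If $\kappa(1-3\tau)>1/2$, then at late times the threshold $2/(3s)$ separates the losses.*
2. *If $\kappa(1-3\tau)<1/2$, then at late times some noisy sample has smaller loss than $\Omega(n)$ clean samples. This holds for every $\kappa$ when $\tau\ge1/3$.*

With rare flips and a strong enough signal, no admissible initialization causes such a failure.

**Theorem 4.7.** *Assume (R3). At late times the threshold $0.45/s$ separates the losses.*

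The inequality in (R3) holds for the values $\kappa\approx5.3$, $\tau<0.006$ in the Stage I proof of Han et al. (2025). It also holds for the values $\kappa=20$, $\tau=0.1$ in their main synthetic experiment.

## 5. Proof Sketch

**Technical Novelty.** Margins grow like $\log s$, while the differences that determine their order stay bounded. We therefore need all $n$ margins with vanishing additive error, over horizons that may be superpolynomial. We get this from two reference sequences for each class, whose ratio satisfies a stable scalar recursion.

Let $g(z)=1/(1+e^z)$ and $g_i^t=g(q_i^t)$. Starting from zero, define

$$
\Delta\rho_i=h\,b_i^tg_i^t,\qquad \Delta\gamma_y=\frac{2h\kappa}{n}\sum_{i:y_i=y}\chi_ig_i^t,\qquad u_i=\rho_i+\chi_i\gamma_{y_i}. \tag{1}
$$

**Proposition 5.1.** *In each regime there is a constant $a>0$ such that, w.h.p., for all $t\le T$ and all $i$,*

$$
q_i^t=u_i^t+o(1),\qquad \gamma^t_\pm\ge0,\qquad a\le b_i^t\le2,\qquad h\sum_{t'<t}g_i^{t'}\le C\alpha .
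$$

*Moreover, every gate that is open at iteration $0$ or $1$ stays open.*

**Late-Stage Analysis.** Fix a class $y$ and define

$$
I_\pm^t=1+h\sum_{t'<t}e^{\mp\gamma_y^{t'}},\qquad U=\frac{e^{-\gamma_y}}{I_+},\qquad V=\frac{e^{\gamma_y}}{I_-}. \tag{2}
$$

At late times, $U$ and $V$ approximate the losses of a clean and a noisy sample with $b_i=1$. Every other loss is approximately $U$ or $V$ divided by a time average of $b_i^t$. Under (R1) and (R2), the ratio $V/U$ is attracted to $(1+\beta_y)/(1-\beta_y)$. In the product $UV$ the signal cancels, and this determines the scale $1/s$.

The thresholds then come from the extreme values of $b_i$. Under (R1) these are binomial large deviations. Under (R2) they are $1$ and $2$, so separation requires $1-\beta<(1+\beta)/2$.

## 6. Conclusion and Limitations

Memorization shrinks the gap between clean and noisy losses to a constant factor. The small-loss criterion survives when this factor exceeds the spread in the number of neurons that memorize each sample. Width and initialization control that spread.

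**Limitations.** The results are asymptotic, exclude the critical equalities, and are not accompanied by experiments. The lower bounds concern selection by loss; someone who knows the patch structure can read the true label from the input. The window (R2) is narrow, and failure there means failure of exact separation. For $\sigma_0\lesssim\sqrt n/d$ we prove only a sufficient condition, and the sharp threshold in that range remains open.

## Appendix A. Preliminary Lemmas

We condition on the labels. W.h.p., each true class has $(1/2+o(1))n$ samples, of which a fraction $\tau_y+o(1)$ are noisy. When a statement holds w.h.p. for every fixed tolerance, we let the tolerance tend to zero slowly and write $o(1)$.

**Lemma A.1.** *Let $\mathbf E=(\langle\boldsymbol\xi_i,\boldsymbol\xi_k\rangle/d)_{i,k}-\mathbf I_n$ and $\iota=C\sigma_0\sqrt{d\log n}=o(1)$. W.h.p., for all indices,*

$$
|E_{ik}|\le C\delta/n,\qquad\|\mathbf E\|\le C\sqrt{n/d},
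$$

$$
|\langle\boldsymbol\xi_i,\boldsymbol\mu\rangle|\le C\|\boldsymbol\mu\|\sqrt{\log n},\qquad\sum_i\langle\boldsymbol\xi_i,\boldsymbol\mu\rangle^2\le2n\|\boldsymbol\mu\|^2,
$$

$$
\|\mathbf w^0_{j,r}\|\le2\sigma_0\sqrt d,\qquad|\langle\mathbf w^0_{j,r},\boldsymbol\xi_i\rangle|\le\iota,\qquad|\langle\mathbf w^0_{j,r},\boldsymbol\mu\rangle|\le\iota .
$$

*Proof.* For $N\le d$, an $N\times d$ standard Gaussian matrix $\mathbf G$ satisfies $\|\mathbf G\mathbf G^\top/d-\mathbf I\|\le C\sqrt{N/d}$ with probability at least $1-2e^{-N}$ (Vershynin, 2018, Theorem 4.6.1). The other bounds follow from Gaussian and chi-square tails and a union bound. ∎

**Lemma A.2.** *Fix $x\in(0,1)$ and $K\ge1$. Let $b_{i,1}^0,\dots,b^0_{i,K}$ come from $K$ independent initializations.*

1. *For each $i$, $\ \mathbb P\big(|\frac1K\sum_pb^0_{i,p}-1|\ge x\big)\le2\cdot2^{-KmJ(x)}$.*
2. *If $K\omega J(x)<1$, then w.h.p. each group has at least $n^{1-K\omega J(x)-o(1)}$ samples with $b^0_{i,p}\le1-x$ for all $p$. The same holds with $b^0_{i,p}\ge1+x$.*

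*Proof.* Given $\boldsymbol\xi_i$, its $Km$ gates are independent fair bits. Part 1 is Chernoff's bound.

For part 2 we have $m=O(\log n)$. Condition on the filters. W.h.p., the Gram matrix $\Sigma$ of the $Km$ filters of a given observed class has extreme eigenvalues with $\lambda_{\min}/\lambda_{\max}=1-o(1)$. The density of $\mathcal N(0,\Sigma)$ is pointwise at least $(\lambda_{\min}/\lambda_{\max})^{Km/2}=n^{-o(1)}$ times that of $\mathcal N(0,\lambda_{\min}\mathbf I)$. Hence every gate pattern has conditional probability at least $n^{-o(1)}2^{-Km}$.

By Stirling's formula, each of the two events has conditional probability at least $n^{-K\omega J(x)-o(1)}$. The samples are conditionally independent, so Chebyshev's inequality gives the counts. ∎

Define $\theta\in[0,1)$ by $J(\theta)=1/\omega$. Lemma A.2 with $K=1$ shows that, w.h.p., in each group,

$$
\min_i b_i^0=1-\theta+o(1),\qquad\max_i b_i^0=1+\theta+o(1). \tag{3}
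$$

By Markov's inequality, it also shows that all but $o(n)$ samples have $b_i^0=1+o(1)$. We take $a=(1-\theta)/2$.

## Appendix B. Analysis of the Training Dynamics

### B.1 Coefficients Decomposition Iteration

Gradient descent gives

$$
\mathbf w^t_{j,r}=\mathbf w^0_{j,r}+j\gamma^t_{j,r}\frac{\boldsymbol\mu}{\|\boldsymbol\mu\|^2}+\frac1d\sum_i\rho^t_{j,r,i}\boldsymbol\xi_i .
$$

With $z_{j,r,i}=\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle$ and $\zeta_{j,r}=j\langle\mathbf w_{j,r},\boldsymbol\mu\rangle$, the coefficients start at zero and satisfy

$$
\Delta\rho_{j,r,i}=2h\,j\tilde y_i\,g_i\mathbf 1\{z_{j,r,i}\ge0\},\qquad
\Delta\gamma_{j,r}=\frac{2h\kappa}n\sum_i\chi_ig_i\mathbf 1\{jy_i\zeta_{j,r}\ge0\}.
$$

Thus $\rho_i=\frac1m\sum_r\rho_{\tilde y_i,r,i}$. Put $\Lambda_i^t=h\sum_{t'<t}g_i^{t'}$ and $\Lambda=\max_i\Lambda_i$. All coefficients are $O(\Lambda)$, so Lemma A.1 yields

$$
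|z_{j,r,i}-z^0_{j,r,i}-\rho_{j,r,i}|\le C\delta\Lambda,\qquad
|\zeta_{j,r}-\zeta^0_{j,r}-\gamma_{j,r}|\le C\delta\Lambda . \tag{4}
$$

In the same way, $|\Delta z_{j,r,i}-\Delta\rho_{j,r,i}|$ and $|\Delta\zeta_{j,r}-\Delta\gamma_{j,r}|$ are at most $C\delta h$.

**Lemma B.1.** *The following hold w.h.p.*

1. *Under (R1), for any fixed $C_0$, all samples satisfy $b_i^t\le b_i^0+o(1)$ as long as $\Lambda^t\le C_0\alpha$.*
2. *Under (R2), all but $o(n)$ samples satisfy $\max_{t\le T}b_i^t\le b_i^0+o(1)$.*

*Proof.* An initially closed gate has $\rho_{\tilde y_i,r,i}=0$ up to and including the iteration at which it first opens.

(1) By (4), such a gate can open only if $|z^0_{\tilde y_i,r,i}|\le CC_0\delta\alpha$. Given $\boldsymbol\xi_i$ with $\|\boldsymbol\xi_i\|^2\ge d/2$, these events are independent over $r$, each with probability $\pi_n=O(\delta\alpha/(\sigma_0\sqrt d))=o(1)$. For fixed $\varepsilon>0$ and large $n$, the probability that at least $\varepsilon m$ of them occur is at most $2^m\pi_n^{\varepsilon m}\le4^{-m}\le n^{-2}$. Take a union bound over $i$.

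(2) Fix $(j,r)$ and consider the vector

$$
\boldsymbol\phi^t=(z^t_{j,r,i}-z^0_{j,r,i}-\rho^t_{j,r,i})_i=\mathbf E\boldsymbol\rho^t_{j,r}+j\gamma^t_{j,r}\big(\langle\boldsymbol\mu,\boldsymbol\xi_i\rangle/\|\boldsymbol\mu\|^2\big)_i .
$$

Lemma A.1 gives $\|\Delta\boldsymbol\phi\|\le Chn/\sqrt d$. By the triangle inequality, the vector with entries $M_i=\sum_{t<T}|\Delta\phi_i|$ has norm at most $ChTn/\sqrt d$. A closed gate can open only if $|z^0_{j,r,i}|\le M_i$.

Let $\varepsilon_n=\sqrt{hT/\lambda}\to0$, and recall that $\sigma_0\sqrt d=\lambda\sqrt{n/d}$. For each filter, at most $C\varepsilon_n^2n$ indices have $M_i>\varepsilon_n\sigma_0\sqrt d$. The expected fraction of gates with $|z^0|\le\varepsilon_n\sigma_0\sqrt d$ is $O(\varepsilon_n)$. So w.h.p. only $o(mn)$ initially closed gates ever open, which implies the claim. ∎

### B.2 Scale of Coefficients

*Proof of Proposition 5.1.*

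**Step 1: the initial interval.** Since $\Lambda\le s$, (4) gives $|q_i|\le Cs+o(1)$. As $\tau<1/2$, there are constants $s_0,c_1>0$ such that, for $s\le s_0$,

$$
g_i\ge1/4,\qquad\Delta\gamma_\pm\ge2c_1h .
$$

Each $\Delta\gamma_{j,r}$ equals $\Delta\gamma_+$, $\Delta\gamma_-$ or their sum. Hence

$$
\Delta\zeta_{j,r}\ge c_1h\qquad(s\le s_0). \tag{5}
$$

All $\zeta_{j,r}$ are therefore positive from time $\iota/c_1+h=o(1)$ to time $s_0$. Whenever $\zeta_{j,r}>0$, we have $\Delta\gamma_{j,r}=\Delta\gamma_j$. So $\gamma_{j,r}=\gamma_j+o(1)$ on $[0,s_0]$.

On this interval an open gate has $\Delta z\ge h/2-C\delta h>0$, so it stays open. At $t_0=\lfloor s_0/h\rfloor$ we have $\gamma_\pm\ge c_1s_0$, and each gate open at iteration $0$ or $1$ has coefficient at least $s_0/4$.

**Step 2: the induction hypothesis.** Choose $c_0\in(0,c_1s_0]$ with $\tau e^{4c_0}<1-\tau$. Under (R3), where $\tau<1/8$, require also $3\tau e^{4c_0}<1-\tau$. For a constant $C_0$ chosen below, suppose that

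$$
\gamma_\pm\ge c_0,\qquad\Lambda\le C_0\alpha \tag{6}
$$

at iterations $t_0,\dots,t$. Then the errors in (4) are $o(1)$ through iteration $t$, with the following consequences.

- The difference $\gamma_{j,r}-\gamma_j$ does not change while $\zeta_{j,r}>0$. By (4) and induction on the iteration, $\zeta_{j,r}=\gamma_j+o(1)>0$ from $t_0$ through $t$.
- A gate open at iteration $0$ or $1$ has a nondecreasing coefficient, so $z\ge s_0/4-o(1)>0$ after $t_0$. In particular $b_i\ge b_i^0\ge a$.
- If $j=\tilde y_i$, then $\rho_{j,r,i}\ge0$ and $\sigma(z_{j,r,i})=\rho_{j,r,i}+o(1)$. Otherwise $\rho_{j,r,i}\le0$ and $\sigma(z_{j,r,i})=o(1)$.

Together with Step 1, these give $q_i=u_i+o(1)$ at all iterations up to $t$. Since $\log g$ is 1-Lipschitz, $g_i=(1+o(1))g(u_i)$. It remains to prove (6) at $t+1$.

**Step 3: the upper bound.** Fix a class $y$. By (1),

$$
\Delta e^{\rho_i}=(1+O(h))\,h\,b_ig_ie^{\rho_i}. \tag{7}
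$$

We always have $g_i\le2e^{-u_i}$. For clean samples $u_i\ge0$, so also $g_i\ge e^{-u_i}/3$. Summing (7) gives

$$
cI_+\le e^{\rho_i}\le CI_+\quad(i\text{ clean}),\qquad e^{\rho_k}\le CI_-\quad(k\text{ noisy}). \tag{8}
$$

Now $\Lambda_i\le\rho_i/a$, and $\gamma_y$ is at most a constant times the largest $\Lambda_i$ among clean samples of class $y$. Therefore

$$
e^{\gamma_y}\le C(I_+)^C. \tag{9}
$$

Since $I_+\le1+s$, this gives $I_-\le C(1+s)^C$. By (8), $\Lambda^t\le C\alpha$, with $C$ independent of $C_0$ for large $n$. Taking $C_0$ large gives $\Lambda^{t+1}\le\Lambda^t+h\le C_0\alpha$.

**Step 4: the lower bound.** Let $i$ be clean and $k$ noisy, both in class $y$. Suppose $b_i\le Bb_k$ at all iterations up to $t$, where $1\le B=O(1)$. Since $\gamma_y\ge0$,

$$
g_i\le(1+o(1))g(\rho_i),\qquad g_k\ge(1-o(1))g(\rho_k).
$$

If $D=\rho_i-\rho_k\ge0$, then $g(\rho_k)/g(\rho_i)\ge(1+e^D)/2$, because $\rho_k\ge0$. Hence $D$ cannot increase when $e^D\ge2B-1+o(1)$. It starts at zero and moves by at most $2h$ per step, so $e^D\le2B-1+o(1)$ throughout.

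If $\gamma_y^t>2c_0$, then $\gamma_y^{t+1}\ge c_0$ because $h\to0$. Otherwise $u_i-u_k\le D+4c_0$, and so

$$
g_k^t\le(2B-1+o(1))\,e^{4c_0}g_i^t. \tag{10}
$$

Under (R1) or (R2), Lemmas A.2 and B.1 show that all but $o(n)$ samples have $b_i=1+o(1)$ at all iterations up to $t$. Call these samples *typical*. Let $g_*$ be the smallest $g_i^t$ among typical clean samples of class $y$. Apply (10) with $B=1+o(1)$ to the typical noisy samples, and with $B=2/a$ to the other noisy samples. This gives

$$
\sum_{i:y_i=y}\chi_ig_i^t\ge\frac n2g_*\big(1-\tau-\tau e^{4c_0}-o(1)\big)>0 .
$$

Under (R3), every $b_i$ lies in $[1-o(1),2]$. Let $g_*$ be the minimum over all clean samples of the class, and use $B=2+o(1)$. The same bound holds with $3\tau e^{4c_0}$ in place of $\tau e^{4c_0}$.

In each case $\gamma_y^{t+1}\ge\gamma_y^t\ge c_0$, which closes the induction. ∎

### B.3 Late Stage

We work on the event of Proposition 5.1. Write $o_*(1)$ for a quantity with the following property: for each $\varepsilon>0$ there are constants $S,n_0$ such that its absolute value is at most $\varepsilon$ whenever $n\ge n_0$ and $S\le s\le hT$, uniformly over samples.

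Fix a class $y$. For a sample in that class, let $\bar b_i^t$ be the average of $b_i^{t'}$ over $1\le t'<t$, with weights $e^{-\chi_i\gamma_y^{t'}}$.

**Lemma B.2.** *All $g_i$ are $o_*(1)$. For clean samples, both $g_i$ and $\ell_i$ equal $(1+o_*(1))U/\bar b_i$. For noisy samples, both equal $(1+o_*(1))V/\bar b_i$.*

*Proof.* By (9) and the monotonicity of $I_+$, we have $I_+\ge cs(I_+)^{-C}$. Using also $\gamma_y\ge0$,

$$
I_+\ge cs^{c},\qquad I_-\ge1+s. \tag{11}
$$

By (8), clean samples have $g_i\le C/I_+=o_*(1)$. For a noisy sample $k$, (1) then gives

$$
\Delta u_k\ge h\big(ag_k-o_*(1)\big).
$$

Fix $M$. After some constant time $S$, the sequence $u_k$ increases by at least $hag(M)/2$ whenever $u_k\le M$. It is at least $-CS$ at time $S$, and it moves by $O(h)$ per step. After a further constant time it therefore stays above $M-1$. Since $M$ is arbitrary, $g_k=o_*(1)$.

It follows that $g_i$ and $\ell_i$ both equal $(1+o_*(1))e^{-u_i}$, for every sample. Equation (7) becomes

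$$
\Delta e^{\rho_i}=(1+o_*(1))\,h\,b_ie^{-\chi_i\gamma_y}.
$$

Sum over iterations. A bounded initial time interval contributes a bounded amount, which is negligible by (11). Hence $e^{\rho_i}=(1+o_*(1))\bar b_iI_{\chi_i}$. Substituting into $e^{-u_i}$ proves the lemma. ∎

Let $A_+$ and $A_-$ be the averages of $1/\bar b_i$ over the clean and the noisy samples of class $y$, respectively. Define

$$
P=1+2\kappa(1-\tau_y)A_+,\qquad Q=1+2\kappa\tau_yA_-,\qquad\psi(z)=\tfrac12(z^{1/2}+z^{-1/2}).
$$

Both $P$ and $Q$ may vary with time, but they lie in $[1,C]$.

**Lemma B.3.** *Suppose $z_1-o_*(1)\le P/Q\le z_2+o_*(1)$ for constants $1<z_1\le z_2$. Then, up to additive $o_*(1)$ errors,*

$$
\frac2{1+z_2}\le sU\le\frac2{1+z_1},\qquad\frac{\sqrt{z_1}}{\psi(z_2)}\le sV\le\frac{\sqrt{z_2}}{\psi(z_1)} .
$$

*Proof.* By Lemma B.2, $U$ and $V$ are $o_*(1)$, and

$$
\Delta\gamma_y=h\kappa\big[(1-\tau_y)(A_++o_*(1))U-\tau_y(A_-+o_*(1))V\big].
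$$

By (2), $\Delta\log I_+=\log(1+hU)$ and $\Delta\log I_-=\log(1+hV)$. So $Z=V/U=e^{2\gamma_y}I_+/I_-$ satisfies

$$
\Delta\log Z=hU\big[(P+o_*(1))-(Q+o_*(1))Z\big].
$$

Fix $\varepsilon\in(0,1)$. After a constant time $S$, this increment is at most $-c_\varepsilon hU$ when $Z>z_2+\varepsilon$, and at least $c_\varepsilon hU$ when $Z<z_1-\varepsilon$, for some $c_\varepsilon>0$. At time $S$, $|\log Z|$ is bounded independently of $n$. Sums of $hU$ dominate the increments of $\log I_+$, which diverges uniformly by (11).

Each step of $\log Z$ is $O(h)$. Thus $Z$ enters $[z_1-\varepsilon,z_2+\varepsilon]$ within a further constant time, and afterwards stays within $O(h)$ of this interval. We conclude that

$$
z_1-o_*(1)\le Z\le z_2+o_*(1).
$$

Next, $UV=1/(I_+I_-)$, so

$$
\Delta\sqrt{I_+I_-}=(1+o_*(1))\frac{h(U+V)}{2\sqrt{UV}}=(1+o_*(1))\,h\,\psi(Z).
$$

The function $\psi$ increases on $[1,\infty)$. Summing gives

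$$
\psi(z_1)-o_*(1)\le\frac1{s\sqrt{UV}}\le\psi(z_2)+o_*(1).
$$

The claims follow from $U=\sqrt{UV/Z}$, $V=\sqrt{UVZ}$ and $\sqrt z\,\psi(z)=(1+z)/2$. ∎

Under (R1) or (R2), all but $o(n)$ samples are typical through iteration $T$, and all satisfy $\bar b_i\ge a$. So $A_\pm=1+o(1)$, and Lemma B.3 applies with

$$
z_1=z_2=\frac{1+2\kappa(1-\tau_y)}{1+2\kappa\tau_y}=\frac{1+\beta_y}{1-\beta_y}.
$$

It gives $sU=1-\beta_y+o_*(1)$ and $sV=1+\beta_y+o_*(1)$. By Lemma B.2, in both regimes,

$$
s\,\bar b_i\,\ell_i=1-\chi_i\beta_{y_i}+o_*(1)\qquad\text{for all }i. \tag{12}
$$

## Appendix C. Analysis with Moderate Initialization

*Proof of Theorem 4.2.* Proposition 5.1 and Lemma B.1 give $b_i^t=b_i^0+o(1)$ for all $i$ and all $t\le T$. Substitute this into (12). ∎

*Proof of Theorem 4.3.* Fix $x\in(0,\beta)$. By Theorem 4.2, at late times the threshold $1/s$ is correct on every sample with $|b_i^0-1|<x$. By Lemma A.2, the expected number of other samples is at most $2n2^{-mJ(x)}$. Take $x$ close to $\beta$ and apply Markov's inequality. This proves part 1 and the upper bound in part 2.

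For the lower bound, take $x\in(\beta,1)$ with $\omega J(x)<\min\{1,\omega J(\beta)+\varepsilon/2\}$, and consider a class with $\beta_y=\beta$. By Lemma A.2, it contains at least $n^{1-\omega J(\beta)-\varepsilon}$ clean samples with $b_i^0\le1-x$, and at least that many noisy samples with $b_i^0\ge1+x$. At late times the former have losses above $1/s$ and the latter have losses below $1/s$. Every threshold is therefore wrong on all of one of these two sets. ∎

*Proof of Theorem 4.4.* (1) For small $s$ we have $g_i=1/2+O(s)+o(1)$. By (1) and Proposition 5.1,

$$
q_i=\frac s2\big[b_i^0+\chi_i\kappa(1-2\tau_{y_i})\big]+O(s^2)+o(1).
$$

By (3), the smallest clean margin minus the largest noisy margin equals

$$
s\big[(1+\kappa)\beta-\theta\big]+O(s^2)+o(1).
$$

Since $J(\theta)=1/\omega$ and $\theta<1$, part 1 follows.

(2) Now $b_i^t=1+o(1)$ for all samples. Up to $o(h)$ errors per step, (1) is an Euler scheme whose vector field is Lipschitz in the maximum norm, uniformly in $n$. By the discrete Grönwall inequality, on any fixed interval $[0,S]$ the clean and noisy margins of class $y$ converge uniformly to the solution of

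$$
u'=g(u)+F,\qquad v'=g(v)-F,\qquad F=\kappa\big[(1-\tau_y)g(u)-\tau_yg(v)\big],
$$

with $u(0)=v(0)=0$.

We claim that $F>0$ at all times. This holds at time zero. At a first zero of $F$ we would have $g(v)>g(u)$. We would also have $g(u)+g(v)<1$, because $(u+v)'>0$ implies $u+v>0$. Using $g'=-g(1-g)$, at that point

$$
F'=\kappa\tau_y\,g(v)\,\big(g(v)-g(u)\big)\big(1-g(u)-g(v)\big)>0 .
$$

This is impossible at a first zero, which proves the claim.

Consequently $(u+e^u)'>1>(v+e^v)'$, so $u(s)>x(s)>v(s)$ for $s>0$. By compactness, $\vartheta$ separates the losses w.h.p. on $[\underline s,S]$, for every fixed $S$. Finally, $s\vartheta(s)\to1$, so Theorem 4.2 covers $[S,hT]$ once $S$ is large. ∎

*Proof of Proposition 4.5.* Apply Theorem 4.2 to each of the $K$ networks. The harmonic mean of the losses of sample $i$ is

$$
\frac{1-\chi_i\beta_{y_i}+o_*(1)}{s\cdot\frac1K\sum_pb^0_{i,p}} .
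$$

If $K\omega J(\beta)>1$, choose $x<\beta$ with $K\omega J(x)>1$. By Lemma A.2 and a union bound, every average $\frac1K\sum_pb^0_{i,p}$ lies within $x$ of $1$. So the threshold $1/s$ is correct on all samples.

If $K\omega J(\beta)<1$, choose $x\in(\beta,1)$ with $K\omega J(x)<1$. In a class with $\beta_y=\beta$, Lemma A.2 gives a clean sample with all $b^0_{i,p}\le1-x$ and a noisy sample with all $b^0_{k,p}\ge1+x$. At late times, in every network, their losses are respectively above and below $1/s$.

For class-wise selection, the observed class $y$ consists of the clean samples of true class $y$ and the noisy samples of true class $-y$. By (3) and Theorem 4.2, separation holds if

$$
\frac{1-\beta_y}{1-\theta}<\frac{1+\beta_{-y}}{1+\theta},
$$

and fails under the reverse strict inequality. The displayed inequality is equivalent to $\theta<(\beta_++\beta_-)/(2+\beta_{-y}-\beta_y)$. The minimum of the right side over $y$ is $\beta'$. ∎

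## Appendix D. Analysis with Small Initialization

**Lemma D.1.** *Under (R2), w.h.p. each true class contains a noisy sample with $b_i^t=2-o(1)$ for all $1\le t\le T$.*

*Proof.* The variables $\nu_i=\tilde y_i\langle\boldsymbol\xi_i,\boldsymbol\mu\rangle/\|\boldsymbol\mu\|$ are independent standard Gaussians. W.h.p., one of the $\Theta(n)$ noisy samples of the class has $\nu_i\ge\sqrt{\log n}$. Let $i$ be the first such sample and put $j=\tilde y_i$. Let $\boldsymbol\xi_i^\perp$ be the component of $\boldsymbol\xi_i$ orthogonal to $\boldsymbol\mu$. Define

$$
\mathbf v_r=\mathbf w^0_{j,r}+\frac1d\sum_{k\ne i}\rho^1_{j,r,k}\boldsymbol\xi_k,\qquad N_r=\frac{\langle\mathbf v_r,\boldsymbol\xi_i^\perp\rangle}{\|\mathbf v_r\|}.
$$

The coefficient $\rho^1_{j,r,k}$ depends only on $\mathbf W^0$ and sample $k$. The choice of $i$ depends only on $\nu_1,\dots,\nu_n$. Conditionally on these variables, on $\mathbf W^0$ and on the other samples, $N_r$ is therefore a centered Gaussian with variance at most one.

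By Lemma A.1, $\|\mathbf v_r\|\le C(\lambda+h)\sqrt{n/d}$. Moreover, $\iota=C\lambda\sqrt{n\log n/d}=o(h)$, so (5) gives $\zeta^1_{j,r}\ge c_1h/2$. If gate $(r,i)$ is closed initially, then $\rho^1_{j,r,i}=0$, and

$$
z^1_{j,r,i}=\frac{\zeta^1_{j,r}\,\nu_i}{\|\boldsymbol\mu\|}+\langle\mathbf v_r,\boldsymbol\xi_i^\perp\rangle
\ge\sqrt{\frac nd}\Big(c\,h\sqrt{\log n}-C\lambda|N_r|\Big).
$$

We have $\mathbb E\frac1m\sum_rN_r^2\le1$ and $h\sqrt{\log n}/\lambda\to\infty$. By Markov's inequality, w.h.p. the right side is positive for all but $o(m)$ values of $r$. By Proposition 5.1, these gates and the initially open ones stay open. ∎

*Proof of Theorem 4.6.* The inequality $\kappa(1-3\tau)>1/2$ is equivalent to $\beta>1/3$. Since $\omega=\infty$, all $\bar b_i$ lie in $[1-o(1),2]$. By (12),

$$
s\ell_i\le1-\beta+o_*(1)\quad(i\text{ clean}),\qquad s\ell_k\ge\frac{1+\beta}2-o_*(1)\quad(k\text{ noisy}).
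$$

If $\beta>1/3$, then $1-\beta<2/3<(1+\beta)/2$, which proves part 1.

For part 2, take a class with $\beta_y=\beta$. Its $\Theta(n)$ typical clean samples attain the first bound, and the sample from Lemma D.1 attains the second. If $\beta<1/3$, then $(1+\beta)/2<1-\beta$, so that noisy sample has the smaller loss. ∎

*Proof of Theorem 4.7.* Again all $\bar b_i$ lie in $[1-o(1),2]$, so $A_\pm\in[1/2,1+o(1)]$. Up to $o(1)$ errors,

$$
z_1:=\frac{1+\kappa(1-\tau_y)}{1+2\kappa\tau_y}\le\frac PQ\le\frac{1+2\kappa(1-\tau_y)}{1+\kappa\tau_y}\le4z_1 .
$$

The assumption $\kappa(1-8\tau)\ge5/2$ gives $z_1\ge7/2$ in both classes. Lemma B.3 with $z_2=4z_1$ yields

$$
sU\le\frac49+o_*(1),\qquad sV\ge\frac{4z_1}{1+4z_1}-o_*(1)\ge\frac{14}{15}-o_*(1).
$$

By Lemma B.2, every clean sample has $s\ell_i\le4/9+o_*(1)$, and every noisy sample has $s\ell_k\ge7/15-o_*(1)$. Since $4/9<0.45<7/15$, the threshold $0.45/s$ separates the losses at late times. ∎
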